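# A short proof of the polygon theorem for multistar and partial multistar inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford, Eglese and Lysgaard showed that their *polygon procedure* generates nine classes of homogeneous multistar and partial multistar inequalities for the Capacitated Vehicle Routing Problem: seven for unit demands and two for general demands. Their proof consists of five lemmas and five theorems.

We give a shorter proof, with the same polygon and the same hypotheses on each class. All the bounds that involve sorting customers by demand come from one application of a capacity inequality. The large multistar inequality is then immediate, and the other eight classes follow together from one argument with two cases. We also include a direct proof of validity for the inhomogeneous *knapsack large multistar* inequalities.

**Key words.** vehicle routing – multistar inequalities – split cuts

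## 1. Introduction

An instance of the *Capacitated Vehicle Routing Problem* (CVRP) consists of a complete undirected graph on a depot $0$ and customers $1,\dots,n$, edge costs, an integer capacity $Q$, and integer demands $0<q_i\le Q$. A *feasible solution* is a collection of routes from the depot and back that together visit each customer once, each route carrying total demand at most $Q$. We identify it with the vector $x$ in which $x_e$ counts the traversals of edge $e$. When every $q_i$ equals 1, we speak of *unit demands*.

For a customer set $T$, we write $E(T)$ for the edges inside $T$, $\delta(T)$ for the edges leaving it, and $\bar T$ for the other customers. The edges between disjoint sets $T$ and $T'$ form $E(T:T')$, and $x(F)=\sum_{e\in F}x_e$. The least number of bins of size $Q$ that hold the demands of $T$ is $k(T)$, with $k(\emptyset)=0$. Feasible solutions satisfy the *degree equations* and *capacity inequalities*

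$$x(\delta(\{i\}))=2\qquad(i=1,\dots,n), \tag{1}$$

$$k(T)\le |T|-x(E(T))\qquad(T\subseteq\{1,\dots,n\}). \tag{2}$$

Indeed, the used edges inside $T$ divide it into $|T|-x(E(T))$ paths, counting single vertices as paths, and each path lies on one route.

Letchford, Eglese & Lysgaard [7] unified the multistar and partial multistar inequalities then known. Their main result is that a certain polygon contains a planar projection of every feasible solution and implies all the homogeneous classes [7, Lemmas 1–5, Theorems 1–5]. A companion result treats inhomogeneous inequalities [7, Theorem 6]. Our purpose is to prove these results more simply. We do not revisit separation or facet questions.

Section 2 recalls the inequalities and the polygon. Section 3 proves the main result and Section 4 its companion. Section 5 compares the argument with the original.

## 2. Previous work

### 2.1. The nine homogeneous classes

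Fix a non-empty customer set $N$ (the *nucleus*), a set $C\subseteq N$ of *connectors* and a set $S\subseteq\bar N$ of *satellites*. Put $\nu=|N|$, $c=|C|$ and $s=|S|$. A *homogeneous* inequality has the form

$$\lambda\,x(E(N))+x(E(C:S))\le\mu. \tag{3}$$

Table 1 lists the classes, as reported in [7]. The first seven are due to Araque, Hall & Magnanti [2] and assume unit demands. They are the large, intermediate and small multistars (LM, IM, SM) and four kinds of partial multistar (PM). Their parameters are

$$\phi=\lceil \nu/(Q-2)\rceil,\qquad b=2+(\nu\bmod (Q-2)),\qquad d=(\nu+s)\bmod Q.$$

The last two are due to Achuthan, Caccetta & Hill [1] and allow general demands. They assume $k(N\cup S)>k(N)$. Their parameter $p\in\{1,\dots,s\}$ is the least integer such that adding any $p$ satellites to $N$ increases $k$.

**Table 1.** The homogeneous inequalities

| Class | $\lambda$ | $\mu$ | Conditions |
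|---|---|---|---|
| LM | $Q$ | $(Q-1)\nu$ | $C=N$, $S=\bar N$ |
| IM | $b$ | $b\nu-(b-2)\phi$ | $C=N$, $S=\bar N$, $Q\ge3$, $3\le b<2\phi$ |
| SM | $d$ | $d(\nu-k(N\cup S))+s$ | $C=N$, $\nu+s>Q$, $2\le d<s$ |
| PM1 | $2$ | $2(\nu-k(N))$ | $c=1$, $S=\bar N$, $Q\ge3$, $\nu\bmod Q=0$ |
| PM2 | $2$ | $2(\nu-k(N)+1)$ | $c=2$, $S=\bar N$, $Q\ge4$, $\nu\bmod Q=1$ |
| PM3 | $3$ | $3(\nu-k(N))$ | $c=3$, $S=\bar N$, $Q\ge4$, $\nu\bmod Q=0$ |
| PM4 | $2$ | $2(\nu-k(N))+1$ | as for PM3 |
| ACH1 | $s-p+1$ | $\lambda(\nu-k(N))+p-1$ | $C=N$ |
| ACH2 | $2k(N)-p+3$ | $\lambda(\nu-k(N))+p-1$ | $C=N$, $p-1\le 2k(N)$ |

ACH1 and ACH2 are inequalities (18) and (19) of [7]. The latter appears there with a minus sign before $x(E(N:S))$. We prove the version with a plus sign, which is stronger.

### 2.2. The work of Letchford, Eglese and Lysgaard

We describe the polygon in the coordinates

$$\alpha=x(E(C:S)),\qquad t=\nu-x(E(N))=\tfrac12x(\delta(N)).$$

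In a feasible solution, $t$ is the number of paths into which the used edges divide $N$. Sort $C$ and $S$ by demand. Let $S_j$ consist of the $j$ lightest satellites, and let $N_h$ be $N$ without its $h$ heaviest connectors.

Call an integer pair $(\alpha,t)$ *admissible* if it satisfies the following bounds, which are those of [7, Lemmas 1–5]:

$$0\le\alpha\le 2\min\{c,s,t\}, \tag{4}$$

$$c+s-\alpha\ \ge\ \begin{cases}k(C\cup S)&\text{always},\\ \lceil 2\max\{c,s\}/Q\rceil&\text{for unit demands and even }Q,\end{cases} \tag{5}$$

$$t\ \ge\ \begin{cases}k(N\cup S_\alpha)&\text{if }\alpha\le s,\\ k(N\cup S)+\alpha-s&\text{if }\alpha>s,\end{cases} \tag{6}$$

$$t\ \ge\ \alpha-c+k(N_{\alpha-c}\cup S_{2c-\alpha})\qquad\text{if }\alpha\ge c\text{ and }s>c. \tag{7}$$

The *polygon* is the convex hull of the admissible pairs with $t\le\nu$, and the procedure outputs the inequalities describing it. As in the proofs in [7], an inequality is *generated* if it is implied by these, that is, if it holds on the polygon.

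### 2.3. Related work

Gouveia [5] and Letchford & Salazar-González [8] derive certain multistar inequalities by projecting extended formulations. For the polygon theorem itself, we know of no proof other than that of [7]. We rely on [7] for the contents of [1, 2], and individual steps below may have counterparts in the validity proofs given there.

Verifying an inequality separately for $t\le r-1$ and $t\ge r$ is the standard reasoning behind split cuts [3] and mixed-integer rounding [9]. Our observation is that one such argument, with $t$ as above, covers all the classes after LM.

## 3. Generating the homogeneous inequalities

We first merge (6) and (7). Append to the sorted list of satellites an unlimited supply of *dummies*, each with demand $Q$ and incident with no used edge. The set $S$ and the number $s$ are unchanged, but $S_j$ is now defined for all $j\ge0$. Adding a dummy to a set $T$ raises both $|T|$ and $k(T)$ by one, so (2) remains true for sets containing dummies.

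Now (6) and (7) are the cases $h=0$ and $h=\alpha-c$ of

$$t\ \ge\ h+k(N_h\cup S_{\alpha-2h})\qquad\text{for }h=0\text{ and, if }\alpha\ge c,\text{ for }h=\alpha-c. \tag{8}$$

Dropping the restriction $s>c$ changes nothing. If $s\le c\le\alpha\le 2c$, then $N\cup S_\alpha$ contains $N_{\alpha-c}\cup S_{2c-\alpha}$ and $\alpha-c$ further dummies, so the second case of (8) follows from the first. Admissibility is therefore equivalent to (4), (5) and (8).

**Lemma 1.** *Every feasible solution gives an admissible pair $(\alpha,t)$.*

*Proof.* Call the $\alpha$ used edges of $E(C:S)$ *spokes*. For (4) and (5) we count as in [7]. Bound (4) follows from (1) and $\alpha\le x(\delta(N))$. The spokes divide $C\cup S$ into $c+s-\alpha$ paths, each on one route, which gives the first bound in (5). These paths alternate between $C$ and $S$. For unit demands and even $Q$, each thus has at most $Q/2$ vertices from either set, which gives the second.

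For (8), note that at least $\alpha-c$ connectors meet two spokes. Let $D$ consist of $h$ such connectors. By (1), they meet no other used edge. The remaining $\alpha-2h$ spokes reach at most $\alpha-2h$ satellites. Enlarge this set of satellites to a set $W$ of exactly $\alpha-2h$ satellites and dummies.

The set $T=(N\setminus D)\cup W$ contains both ends of these $|W|$ spokes and of all $\nu-t$ used edges of $E(N)$. Hence (2) gives

$$k(T)\le(\nu-h+|W|)-(\nu-t+|W|)=t-h.$$

Replacing $C\setminus D$ by the $c-h$ lightest connectors, and $W$ by $S_{\alpha-2h}$, exchanges items for items that are no heavier. Thus $k(N_h\cup S_{\alpha-2h})\le k(T)\le t-h$. ∎

The set in (8) has $\nu+\alpha-3h$ members, each of demand at least 1. For the same values of $h$, an admissible pair therefore satisfies

$$Qt\ \ge\ \nu+\alpha+(Q-3)h. \tag{9}$$

We next record four upper bounds on $\alpha$ that grow slowly with $t$.

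**Lemma 2.** *Let $(\alpha,t)$ be admissible, and let $t=r+u$ with $r,u$ integers and $u\ge0$. Then:*

- *(a) $\alpha\le 2r+2u$;*
- *(b) $\alpha\le 2c$;*
- *(c) $\alpha\le s+u$, if $k(N\cup S)\ge r$;*
- *(d) $\alpha\le c+2u$, if $Q\ge4$ and $\nu+c\ge Q(r-1)+3$.*

*Proof.* Parts (a) and (b) are contained in (4). Part (c) is trivial when $\alpha\le s$ and follows from (6) otherwise. If (d) failed, then $h=\alpha-c\ge 2u+1$, and (9) would give the contradiction

$$Qt\ \ge\ \nu+c+(Q-2)h\ \ge\ Q(r-1)+3+(Q-2)(2u+1)\ =\ Qt+(Q-4)u+1.\qquad∎$$

**Theorem 1** ([7, Theorems 1–5]). *Under the conditions of Section 2.1, every inequality in Table 1 is generated by the polygon procedure and is valid for the CVRP. The procedure can strictly dominate ACH1 and ACH2, even for unit demands.*

*Proof.* By Lemma 1, the first assertion follows once we check each inequality at an arbitrary admissible pair. LM reads $\alpha\le Qt-\nu$, which is (9) with $h=0$.

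In each other class, $\mu=\lambda(\nu-r)+\beta$ with $r$ and $\beta$ as in Table 2. Thus (3) reads

$$\alpha\le\beta+\lambda(t-r). \tag{10}$$

For the unit demand classes, the table also gives $e=\nu+\beta-Q(r-1)$. The entries for IM and SM come from the divisions with remainder $\nu=(Q-2)(\phi-1)+(b-2)$ and $\nu+s=Q(k(N\cup S)-1)+d$, in which both remainders are non-zero. The others come from $k(N)=\lceil\nu/Q\rceil$.

**Table 2.** The inequalities in the form (10)

| Class | $r$ | $\beta$ | $\lambda$ | $e$ | Part of Lemma 2 |
|---|---|---|---|---|---|
| IM | $\phi$ | $2r$ | $b$ | $b$ | (a) |
| SM | $k(N\cup S)$ | $s$ | $d$ | $d$ | (c) |
| PM1 | $k(N)+1$ | $2c$ | $2$ | $2$ | (b) |
| PM2 | $k(N)$ | $c$ | $2$ | $3$ | (d) |
| PM3 | $k(N)+1$ | $c$ | $3$ | $3$ | (d) |
| PM4 | $k(N)+1$ | $c$ | $2$ | $3$ | (d) |
| ACH1 | $k(N)+1$ | $s$ | $\beta-p+1$ | – | (c) |
| ACH2 | $k(N)+1$ | $2r$ | $\beta-p+1$ | – | (a) |

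*Case 1: $t=r+u$ with $u\ge0$.* The indicated part of Lemma 2 applies: the rows using (c) have $k(N\cup S)\ge r$, and those using (d) have $Q\ge4$ and $e=3$. For ACH1 it gives $\alpha\le\beta+u$, and $\lambda\ge1$. In every other row it gives $\alpha\le\beta+2u$, and $\lambda\ge2$. So (10) holds.

*Case 2: $t=r-1-w$ with $w\ge0$.* We must show that $\alpha\le\beta-\lambda-\lambda w$. The unit demand rows have $\lambda\le e\le Q$, so (9) with $h=0$ gives

$$\alpha\le Qt-\nu=\beta-e-Qw\le\beta-\lambda-\lambda w.$$

In the last two rows, (8) gives $k(N)\le k(N\cup S_\alpha)\le t=k(N)-w$. Hence $w=0$ and $k(N\cup S_\alpha)=k(N)$. Since $k(N\cup S_p)>k(N)$, it follows that $\alpha\le p-1=\beta-\lambda$.

For strict dominance, take unit demands with $Q=3$, $n=7$, $C=N$, $\nu=3$ and $s=4$. Then $k(N)=p=1$, and ACH1 and ACH2 both read $\alpha\le4(t-1)$. The polygon satisfies $t\ge1$ and the LM inequality $\alpha\le3(t-1)$. These imply $\alpha\le4(t-1)$, and they also exclude the pair $(4,2)$, which satisfies it. ∎

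The same reasoning gives the additional inequality exhibited at the end of [7, Section 3], for unit demands with $Q=4$, $\nu=c=3$ and $s=5$. There (5) gives $\alpha\le5$. Using this when $t\ge3$, and $\alpha\le2t$ when $t\le2$, we obtain $\alpha\le t+2$, that is, $x(E(N))+x(E(N:S))\le5$.

## 4. The inhomogeneous inequalities

In [7], the knapsack large multistar inequalities are deduced from the generalized large multistar inequalities of [1, 4, 5] by modifying the demands. The familiar counting argument for the latter works directly for the former. We include it for completeness and claim no novelty for it. Write $\gamma(T)=\sum_{i\in T}\gamma_i$.

**Theorem 2** ([7, Theorem 6]). *Let $\gamma\ge0$ and $\Gamma>0$ satisfy $\gamma(T)\le\Gamma$ for every customer set $T$ of total demand at most $Q$. Then, for every customer set $N$, all feasible solutions satisfy*

$$x(\delta(N))\ \ge\ \frac2\Gamma\Big(\gamma(N)+\sum_{j\in\bar N}\gamma_j\,x(E(N:\{j\}))\Big). \tag{11}$$

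*Proof.* The used edges divide $N$ into $t=x(\delta(N))/2$ paths. Extend each path by the customers, if any, visited immediately before and after it. These lie in $\bar N$, and they are distinct because the route passes through the depot. Each extended path lies on one route, so its $\gamma$-weight is at most $\Gamma$.

A customer in $N$ belongs to exactly one extended path, and a customer $j\in\bar N$ belongs to exactly $x(E(N:\{j\}))$ of them. Summing over the $t$ paths gives (11). ∎

## 5. Conclusion

Two changes account for the simplification.

The first is to choose exactly as many satellites as there are remaining spokes, using dummies if necessary. One capacity inequality then replaces both the three cases of [7, Lemma 4] and the descent argument of [7, Lemma 5]. There is no need to distinguish satellites met once from those met twice.

The second is to divide into cases on $t$. The proofs in [7] combine the same underlying bounds, but divide on $\alpha$. This leads to separate estimates of ceiling functions for IM and SM, and to further case analyses, only sketched there, for the remaining six classes. Dividing on $t$ leaves only linear comparisons. It also shows what the eight classes share: each is a line through $(\alpha,t)=(\beta,r)$, where $\beta$ is one of $2r$, $2c$, $s$ and $c$.
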